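\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{assumption}{Assumption $\mathbf S(B)$}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\ii}{\mathsf i}
\newcommand{\np}{n_{\rm par}}

\title{Sharp Exponents for the Size of Fourier Sketches\\ in Compressive Learning of Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keriven, Bourrier, Gribonval and P\'erez proved that a distribution can be recovered robustly, in Maximum Mean Discrepancy (MMD) and up to an additive error $\eta$, from random samples of its characteristic function. For a general model, and for Gaussian mixtures, they require $\eta^{-2}$ times the metric entropy many frequencies. We determine the correct dependence on $\eta$ for the Gaussian kernel. If half of the frequencies are given a Cauchy radius, then $\eta^{-2}$ can be replaced by $\exp(O(\sqrt{\log(1/\eta)}))$ for every compact sub-Gaussian model, in every dimension, with the same decoder and the same error bound. For mixtures of $K$ Gaussians with unknown covariances and no separation, we obtain $\eta=0$ with a factor $\exp(O(\sqrt K))$. Both exponents are optimal up to constants in high dimension, over all choices of frequencies and all decoders. For smaller sketches we determine the best stability constant: about $e^b$ frequencies per parameter give $\exp(\Theta(K/b))$.
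\end{abstract}

\section{Introduction}

Compressive learning replaces a training set by a short vector of empirical averages, called a \emph{sketch}, and fits a model to this vector alone. The approach is useful only if the sketch can stay much shorter than the data while the estimate keeps its statistical accuracy. This paper determines how long a sketch made of Fourier moments has to be.

\subsection{From information preservation to the size of the sketch}

Let $\psi_P(\omega)=\int e^{-\ii\omega^Tx}dP(x)$ be the characteristic function of a distribution $P$ on $\R^d$. Frequencies $\omega_1,\dots,\omega_m$ and a model $\Sigma$ define a sketching operator and an ideal decoder,
\begin{equation}\label{eq:dec}
\A P=\tfrac1{\sqrt m}\big[\psi_P(\omega_j)\big]_{j=1}^m,\qquad
\Delta(z)\in\operatorname*{argmin}_{P\in\Sigma}\|z-\A P\|_2 .
\end{equation}
Errors are measured by the MMD $\gamma_\Lambda(P,Q)=\|\psi_P-\psi_Q\|_{L^2(\Lambda)}$, where $\Lambda$ is the spectral measure of a kernel.

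Let $\hat z$ be the sketch of the empirical distribution of $n$ independent samples from an arbitrary $P^*$. The main theorem of Keriven et al.\ \cite[Theorem 3]{KBGP} states that, for frequencies drawn from $\Lambda$, with probability at least $1-\rho$,
\begin{equation}\label{eq:source}
\gamma_\Lambda(P^*,\Delta(\hat z))\le 5\,d_{TV}(P^*,\Sigma)+\frac{4(1+\sqrt{2\log(2/\rho)})}{\sqrt n}+\eta ,
\end{equation}
provided that $m\ge12\mathrm A^2\log(2N(\eta^2/24)/\rho)$. Here $N(\epsilon)$ is the covering number of $\Sigma$ in total variation norm. The constant $\mathrm A$ bounds the ratio of total variation to MMD over pairs in $\Sigma$ whose MMD is at least $\eta$.

For Gaussian mixture models (GMMs), the value used in \cite{KBGP} is $\mathrm A=2/\eta$. The natural accuracy $\eta=n^{-1/2}$ then calls for more than $n$ frequencies, so nothing is compressed. The authors conjectured that the factor $\eta^{-2}$ can be removed for GMMs, and left the case $\eta=0$ open.

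\subsection{Related works}

Gribonval, Blanchard, Keriven and Traonmilin \cite{GBKT1,GBKT2} obtained guarantees without additive error from $O(K^2d)$ frequencies, up to logarithms. They assume that the $K$ components share a known covariance and, for a size linear in $d$, that the means are separated by about $\sqrt{d\log K}$. Belhadji and Gribonval \cite{BG} reached the same size for separated location mixtures without importance sampling. On those models these polynomial bounds are smaller than ours. They cover neither unknown covariances, nor colliding components, nor the general models of \eqref{eq:source}. For analytic models, Alberti et al.\ \cite{APSS} prove almost sure identifiability from about twice as many random measurements as parameters. Our question concerns the constants in \eqref{eq:source}, which identifiability does not control. The link between such constants and the Lower Restricted Isometry Property (LRIP) is developed in \cite{BDPPG,KG}.

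Relative errors of Fourier features are studied in \cite{CP,CJWW} for distances between single points. Other kinds of features give short sketches of low-dimensional sets \cite{PDG} or of point clouds \cite{PT}. We keep plain samples of the characteristic function. The idea of oversampling high frequencies is due to Avron et al.\ \cite{AKMMVZ} and was sharpened by Erd\'elyi, Musco and Musco \cite{EMM}, both for kernel matrices. Drawing the direction and the radius of a frequency separately is a heuristic of \cite{KBGP}.

Our proofs follow the small-ball method \cite{Men} and use a dimension-free Remez inequality in the spirit of \cite{CW,NSV}. For mixtures we count sign changes as in \cite{KMV} and compare moments by Newton interpolation as in \cite{WY}. A sign-change count for Laplace representations of Gaussian sums, with a related extrapolation bound, appears in \cite[Lemmas 8.5 and 8.6]{Line}. Our Lemma~\ref{lem:tail} rests on the same mechanism, and we prove the form that we need.

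\subsection{Contributions and outline}

Section~\ref{sec:frame} introduces a frequency distribution with no tuning parameter, and a number $B$ that compares the spread of the model with the width of the kernel. Our results are the following.
\begin{itemize}
\item For every compact sub-Gaussian model, \eqref{eq:source} holds with $\mathrm A^2$ replaced by $\exp(CB\sqrt{\log(4/\eta)})$. No comparison between total variation and MMD is assumed (Theorem~\ref{thm:gen}).
\item For GMMs with unknown covariances, \eqref{eq:source} holds with $\eta=0$ and a factor $\exp(C(B\sqrt K+B^2))$. There is no lower bound on separations, weights or variances (Theorem~\ref{thm:gmm}).
\item For shorter sketches, we bound the growth of the constants in \eqref{eq:source} (Theorem~\ref{thm:trade}).
\item Section~\ref{sec:lower} gives lower bounds with matching exponents, valid for all frequencies and decoders. It also shows that frequencies drawn from $\Lambda$ alone cannot attain these exponents.
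\end{itemize}
Proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change from line to line, while $C_0,C_1,C_2$ are fixed absolute constants.

\section{A sketching framework with heavy-tailed frequencies}\label{sec:frame}

\subsection{Kernel and frequency sampling pattern}

We take $\Lambda=\N(0,I/d)$, the scaling of \cite[Theorem 5]{KBGP}. Every Gaussian kernel reduces to this one by a linear change of variables. Let $\sigma$ be the uniform distribution on the unit sphere $\Sph$. Let $\Gamma$ be the law of $t\theta$, where $\theta\sim\sigma$ and $t$ is an independent standard Cauchy variable. In all our upper bounds the frequencies are drawn independently from
\[
\Lambda_\star=\tfrac12\Lambda+\tfrac12\Gamma .
\]
The features are not reweighted, the decoder is \eqref{eq:dec}, and the error is still $\gamma_\Lambda$.

\subsection{Models}

Throughout, $B\ge1$.

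\begin{assumption}
For every $P\in\Sigma$ and $t\in\R$, we have $\E e^{t\theta^TX}\le e^{B^2t^2}$, where $X\sim P$ and $\theta\sim\sigma$ are independent.
\end{assumption}

This property is preserved by arbitrary mixtures. By \eqref{eq:sphere} below, it holds for any $X$ with $\|\E X\|\le B\sqrt d$ and $\E e^{u^T(X-\E X)}\le e^{B^2\|u\|^2/2}$ for all $u$. It also holds for any distribution on the ball of radius $B\sqrt d$. Thus $B=O(1)$ describes a kernel whose width is comparable to the radius of the data.

We write $\G_K(B)$ for the mixtures of $K$ Gaussians with means of norm at most $B\sqrt d$ and covariances between $0$ and $B^2I$. The number of parameters is $\np=K(1+d+d(d+1)/2)$, or $\np=K(2d+1)$ if only diagonal covariances are used. The submodel with covariances $vI$, $B^2/2\le v\le B^2$, is denoted $\G^\circ_K(B)$.

\subsection{Stable sketching operators}

\begin{definition}
The operator $\A$ is \emph{$(S,\eta)$-stable} on $\Sigma$ if, for all distributions $P^*$ and all $z\in\mathbb C^m$,
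\[
\gamma_\Lambda(P^*,\Delta(z))\le(1+4S)\,d_{TV}(P^*,\Sigma)+4S\,\|z-\A P^*\|_2+\eta .
\]
\end{definition}

For any frequencies, $\|\hat z-\A P^*\|_2\le(1+\sqrt{2\log(2/\rho)})/\sqrt n$ with probability at least $1-\rho/2$ \cite[Lemma 4]{RR}. Hence \eqref{eq:source} holds as soon as $\A$ is $(1,\eta)$-stable with probability at least $1-\rho/2$. Stability is the stronger property, since one draw of the frequencies serves all $P^*$.

\section{Information preservation guarantees}

\subsection{Instance optimal decoding of sub-Gaussian models}

\begin{theorem}\label{thm:gen}
Let $\Sigma$ be compact in total variation and satisfy $\mathbf S(B)$. Let $0<\eta\le1$ and $0<\rho<1$. If
\[
m\ge \exp\Big(CB\sqrt{\log(4/\eta)}\Big)\,\log\frac{2N(\eta/24)}{\rho},
\]
then $\A$ is $(1,\eta)$-stable with probability at least $1-\rho/2$. In particular, \eqref{eq:source} holds with probability at least $1-\rho$.
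\end{theorem}

The first factor depends neither on the dimension nor on a number of components. For fixed $B$ and $\eta=n^{-1/2}$, it equals $\exp(O(\sqrt{\log n}))=n^{o(1)}$, where \cite{KBGP} has a factor of order $n$.

\subsection{Application to GMMs}

\begin{theorem}\label{thm:gmm}
Let $\Sigma\subset\G_K(B)$ be given by a compact set of parameters, and let $0<\rho<1$. If
\[
m\ge \exp\big(C(B\sqrt K+B^2)\big)\Big(\np\log(2d)+\log\frac2\rho\Big),
\]
then $\A$ is $(1,0)$-stable with probability at least $1-\rho/2$. In particular, \eqref{eq:source} holds with $\eta=0$ with probability at least $1-\rho$.
\end{theorem}

This gives, for $\Lambda_\star$, the sketch size independent of $\eta$ that motivated the conjecture of \cite{KBGP}. The proof bypasses the conjectured inequality between total variation and MMD.

\subsection{Shorter sketches}

\begin{theorem}\label{thm:trade}
Put $L=\log(4/\eta)$ in the setting of Theorem~\ref{thm:gen}. Put $L=K$ and $\eta=0$ in the setting of Theorem~\ref{thm:gmm}. Let $C_1B^2\le b\le B\sqrt L$ and $S=\exp(CB^2L/b)$. Then $\A$ is $(S,\eta)$-stable with probability at least $1-\rho/2$ provided that, respectively,
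\[
m\ge e^bL^C\log\frac{2N(\eta/(24S))}\rho
\qquad\text{or}\qquad
m\ge e^bK^C\Big(\np\log(2d)+\log\frac2\rho\Big).
\]
\end{theorem}

For example, fix $B$ and take $\eta=n^{-1/2}$ and $b=\log L$. A polylogarithmic number of frequencies per unit of entropy then gives the error $n^{-1/2+o(1)}$ for all $P^*\in\Sigma$.

\section{Optimality of the guarantees}\label{sec:lower}

The lower bounds apply to a weak requirement: the sketch is exact, the decoder is arbitrary, and the event of success may depend on $P^*$.

\begin{definition}
A \emph{scheme of size $m$} consists of $m$ random frequencies, with any joint law, and a measurable map that associates a distribution $\bar P$ with the frequencies and $\A P^*$. For $S\ge1$, the scheme is \emph{$(S,\eta)$-instance optimal} on $\Sigma$ if, for each $P^*$, with probability at least $3/4$,
\[
\gamma_\Lambda(P^*,\bar P)\le S\,d_{TV}(P^*,\Sigma)+\eta .
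\]
\end{definition}

Deterministic, structured and reweighted Fourier features are all covered. The case $S=5$ is \eqref{eq:source} with $n=\infty$.

\begin{theorem}\label{thm:lower}
Let $3B^2\le b\le cB\sqrt K$ and $d\ge Cb$. Suppose that $\eta=0$, or that $\eta\le e^{-K}/4$ and $b^3\ge B^4K$. Every $(S,\eta)$-instance optimal scheme on $\G_K^\circ(B)$ of size $m\le e^b$ satisfies
\[
S\ge\exp(cB^2K/b).
\]
\end{theorem}

For GMMs this matches Theorem~\ref{thm:trade}, up to constants in the exponent and polynomial factors in $m$. At the constant of \eqref{eq:source} we obtain the following.

\begin{corollary}\label{cor:sharp}
Let $0\le\eta\le1$ and $\ell=\min\{K,\log(4/\eta)\}$. Assume $\ell\ge CB^2$ and $d\ge CB\sqrt\ell$. The smallest size $m^\star$ of a $(5,\eta)$-instance optimal scheme on $\G^\circ_K(B)$ satisfies
\[
e^{cB\sqrt\ell}\le m^\star\le e^{CB\sqrt\ell}\,Kd\log(2d).
\]
\end{corollary}

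In particular, no sketch size polynomial in $K$ and $d$ gives absolute constants with $\eta=0$, even for spherical components. The change of frequency distribution is also necessary.

\begin{proposition}\label{prop:plain}
Let $K\ge CB^2$, $d\ge B^2$ and $\eta\le K^{-K}$. Consider an $(S,\eta)$-instance optimal scheme on $\G_K^\circ(B)$ in which each frequency has law $\Lambda$. If $m\le e^{cK}$, then $S\ge e^K$.
\end{proposition}

Thus, for fixed $B$ and with $L=\log(4/\eta)$, sampling from $\Lambda$ costs at least $e^{cK}$ or $e^{cL/\log L}$ frequencies in the worst case, whereas the factors for $\Lambda_\star$ are $e^{O(\sqrt K)}$ and $e^{O(\sqrt L)}$.

\section{Conclusion and outlooks}

For the Gaussian kernel, the price of the guarantee \eqref{eq:source} is exponential in $\sqrt{\log(1/\eta)}$. On mixtures of $K$ Gaussians this price stops growing at $\eta\approx e^{-K}$. A single frequency distribution attains the optimal exponents for all $K$, $B$ and $\eta$ in the range of Corollary~\ref{cor:sharp}.

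\paragraph{Outlooks.} As in \cite{KBGP}, the decoder is not known to be tractable, and the modeling error is measured in total variation. We have not identified the constants in the exponents, and the lower bounds do not include the factor $Kd\log(2d)$. We also do not treat other kernels, such as the adapted radius kernel of \cite{KBGP}.

\appendix
\numberwithin{equation}{section}

\section{Definitions, preliminary results}

\subsection{Standard facts}

Both $\gamma_\Lambda(P,Q)$ and $\|\A P-\A Q\|_2$ are at most $\|P-Q\|_{TV}$. For $\theta\sim\sigma$ and $x\in\R^d$,
\begin{equation}\label{eq:sphere}
\E e^{\theta^Tx}\le e^{\|x\|^2/(2d)},\qquad \sigma(|\theta^Tx|>u\|x\|)\le2e^{-du^2/2}.
\end{equation}
For $r=\|\omega\|$ with $\omega\sim\Lambda$, $u\ge0$ and $0\le v\le1/4$,
\begin{equation}\label{eq:rad}
\PP(r>1+u)\le e^{-du^2/2},\qquad \E e^{ur}\le e^{u+u^2/(2d)},\qquad \E e^{vdr^2}\le e^{2vd}.
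\end{equation}
For functions on $\R^d$, $\|\cdot\|_q$ is the norm of $L^q(\Lambda)$. We also use the following results.
\begin{enumerate}
\item[(F1)] (Nelson \cite{Nel}) If $X,Y\sim\Lambda$ are independent, $Z=\varrho X+\sqrt{1-\varrho^2}\,Y$ and $0\le\varrho\le s\le1$, then $\PP(X\in U,Z\in E)\le\Lambda(U)^{1/(1+s^2)}\Lambda(E)^{1/2}$.
\item[(F2)] (P\'olya's inequality) For a monic polynomial $g$ of degree $k$, the set $\{x\in\R:|g(x)|\le\epsilon^k\}$ has length at most $4\epsilon$.
\item[(F3)] \cite[Theorem 5.1.2]{BE} A real trigonometric polynomial of degree at most $D$ that is bounded by $1$ outside a subset of $[-\pi,\pi]$ of length $s\le\pi/2$ is bounded by $e^{4Ds}$.
\item[(F4)] \cite{KMV} A real linear combination of $J$ Gaussian densities on $\R$ has at most $2J-2$ sign changes. (The statement for distinct variances extends by perturbation.)
\item[(F5)] \cite[Theorem 8.3]{AB} If $a\mapsto h(a,\omega)$ is a polynomial of degree at most $D$ on $\R^k$ for each $\omega$, then $\{h(a,\cdot)\}$ has pseudo-dimension at most $Ck\log(2D)$.
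\item[(F6)] \cite{LLS} Consider a class of $[0,1]$-valued functions of pseudo-dimension $V$, and $0<\tau,\delta\le1/2$. Take $m\ge C\tau^{-1}(V\log(1/\tau)+\log(1/\delta))$ independent samples. With probability at least $1-\delta$, every $h$ in the class with $\E h\ge\tau$ has empirical mean at least $0.9\,\E h$.
\end{enumerate}

\subsection{Polynomials bounded outside a very small set}

\begin{lemma}\label{lem:gauss}
Let $g$ be a real homogeneous polynomial of degree $k\ge1$ with $\Lambda(|g|>1)\le e^{-b}$, where $b\ge4$. Then $\|g\|_8\le[C(1+\sqrt{k/b})]^k$.
\end{lemma}

\begin{proof}
Let $a>0$, $s_0=\min\{1,\sqrt{b/(4a)}\}$, and let $U$ be a set with $\Lambda(U)\ge e^{-a}$. For independent $X,Y\sim\Lambda$ put $Z_s=(Y+sX)/\sqrt{1+s^2}$. By (F1), for $0\le s\le s_0$,
\[
\PP\big(|g(Z_s)|>1\bigm|X\in U\big)\le e^{as_0^2-b/2}\le1/2 .
\]
Averaging over $s$ gives $x\in U$ and $y$ such that $|g(y+sx)|\le2^{k/2}$ on a set of $s$ of length at least $s_0/2$. The coefficient of $s^k$ in $g(y+sx)$ is $g(x)$, so (F2) yields
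\[
|g(x)|^{1/k}\le8\sqrt2/s_0\le12(1+2\sqrt{a/b}).
\]
Every set of measure at least $e^{-a}$ contains such a point. Hence $\Lambda\big(|g|^{1/k}>12(1+2\sqrt{a/b})\big)<e^{-a}$ for all $a>0$. Integrating this tail bounds the $L^{8k}$ norm of $|g|^{1/k}$ by $C(1+\sqrt{k/b})$.
\end{proof}

\begin{lemma}\label{lem:sph}
Let $g$ be a real polynomial of degree at most $D$ with $\sigma(|g|>1)\le3e^{-b}$, where $b\ge5d$. Then $|g|\le e^{CDd/b}$ on $\Sph$.
\end{lemma}

\begin{proof}
For $d=1$ the exceptional set is empty. Let $d\ge2$ and $\theta_0\in\Sph$. Write $\theta\sim\sigma$ as $\theta_0\cos\phi+\xi\sin\phi$. Here $\xi$ is a uniform unit vector orthogonal to $\theta_0$, and $\phi\in[-\pi,\pi]$ is independent of $\xi$, with density at least $|\sin\phi|^{d-2}/(2\pi)$.

Put $s=64e^{-b/d}\le\min\{1,64d/b\}$. A set of angles of length $s$ has a part of length $s/2$ at distance at least $s/8$ from $\{0,\pm\pi\}$. Its probability is therefore at least $(s/16)^d>3e^{-b}$. So for some $\xi$, the angles where $|g|>1$ form a set of length less than $s$. By (F3), $|g(\theta_0)|\le e^{4Ds}$.
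\end{proof}

\subsection{Measures with few sign changes}

Let $\nu$ be a signed measure on an interval, with sign changes at $x_1,\dots,x_s$. Put $\pi_i(x)=\prod_{j\le i}(x-x_j)$, so that $\pi_s\nu$ has constant sign. Newton's formula reads
\[
\varphi(x)=\sum_{i<s}\varphi[x_1,\dots,x_{i+1}]\,\pi_i(x)+\varphi[x_1,\dots,x_s,x]\,\pi_s(x).
\]
If $\nu$ has finite moments and $\varphi$ is smooth, integration gives
\begin{equation}\label{eq:newton}
\Big|\int\varphi\,d\nu\Big|\le\sum_{i=0}^s\ \sup_x\big|\varphi[x_1,\dots,x_i,x]\big|\ \Big|\int\pi_i\,d\nu\Big| .
\end{equation}

\section{Proof of Theorems \ref{thm:gen}, \ref{thm:gmm} and \ref{thm:trade}}

Fix $P\ne Q$, and put $f=\psi_P-\psi_Q$ and $\gamma=\|f\|_2$. We treat two cases together:
\begin{itemize}
\item[(I)] $P$ and $Q$ satisfy the bound in $\mathbf S(B)$, $L\ge1$ and $\gamma\ge e^{-L}$;
\item[(II)] $P,Q\in\G_K(B)$ and $L=K$.
\end{itemize}
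Let $\nu=(P-Q)*\N(0,I/16)$. Its Fourier transform is
\[
F(\omega)=e^{-\|\omega\|^2/32}f(\omega)=\sum_{k\ge1}\frac{(-\ii)^k}{k!}g_k(\omega),\qquad g_k(\omega)=\int(\omega^Tx)^kd\nu(x).
\]
The series converges everywhere, because $\mathbf S(B)$ implies that $\|X\|$ is sub-Gaussian. Let $F_D$ be its partial sum of degree $D$. Let $p_\theta$ be the density of the image of $\nu$ under $x\mapsto\theta^Tx$. Its Fourier transform is $t\mapsto F(t\theta)$. For $b\ge1$, define
\[
\lambda=B\sqrt{L+b},\qquad T=C_0\lambda^2,\qquad M(\theta)=\max_{|t|\le T}|F(t\theta)| .
\]

\subsection{Behavior along lines}

The next lemma says that on most lines $F$ behaves like a function of bandwidth $\lambda$. It is the source of the square roots in our results.

\begin{lemma}\label{lem:line}
Let $\epsilon=\gamma e^{-(L+b)}$ in case (I) and $\epsilon=0$ in case (II). For all $\theta$ outside a set of measure at most $e^{-b}$, and all $k\ge0$,
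\begin{equation}\label{eq:line}
\int|x|^k|p_\theta(x)|\,dx\le C\lambda^3\,[C(\lambda+B\sqrt k)]^k\,(M(\theta)+\epsilon).
\end{equation}
In case (II) with $b\ge d$, this holds for every $\theta$.
\end{lemma}

\begin{proof}
Case (II) is proved in Appendix~\ref{app:line}. Consider case (I). A variable $Y$ with $\E e^{tY}\le e^{vt^2/2}$ for all $t$ satisfies $\E e^{Y^2/(4v)}\le\sqrt2$. We apply this with $v=3B^2$ to the random projections of the two smoothed distributions. By Markov's inequality, outside a set of measure $e^{-b}$,
\[
\int e^{x^2/(12B^2)}|p_\theta|\le3e^b .
\]
For these $\theta$,
\[
\int_{|x|>10\lambda}|x|^k|p_\theta|\le3e^{b-4(L+b)}\sup_x|x|^ke^{-x^2/(24B^2)}\le C\epsilon\,(CB\sqrt k)^k .
\]
Since $|F(t\theta)|\le2e^{-t^2/32}$, Fourier inversion gives $\|p_\theta\|_\infty\le TM(\theta)+\epsilon$ for large $C_0$. This bounds the integral over $|x|\le10\lambda$.
\end{proof}

\subsection{A small-ball inequality}

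\begin{lemma}\label{lem:small}
Let $b\ge C_1B^2$, $W=\exp(C_2(\lambda+\lambda^2/b))$ and $q=ce^{-b}\lambda^{-8}$. In both cases,
\[
\Gamma\big(|f|\ge\|f\|_4/W\big)\ge q .
\]
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_1$ or $C_2$, once $C_1$ exceeds an absolute threshold. We choose $C_2$ first and then enlarge $C_1$. Since $\lambda+\lambda^2/b\le(L+b)(B/\sqrt b+B^2/b)$, we can arrange that $W\le e^{L+b}$. Then $H:=2\|f\|_4/W\ge\epsilon$. We claim that
\begin{equation}\label{eq:claim}
\sigma(M>H)>2e^{-b}.
\end{equation}
Suppose not, and put $H_1=C\lambda^3H$. By Lemma~\ref{lem:line}, outside a set $E$ with $\sigma(E)\le3e^{-b}$,
\begin{equation}\label{eq:off}
\sup_t|F(t\theta)|\le H_1,\qquad |g_k(\theta)|\le H_1[C(\lambda+B\sqrt k)]^k\quad(k\ge1).
\end{equation}
We show that
\begin{equation}\label{eq:F8}
\|F\|_8\le H_1\exp(C(\lambda+\lambda^2/b)).
\end{equation}

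\emph{High dimension: $b<5d$.} By \eqref{eq:rad}, the frequencies with $\omega/\|\omega\|\in E$ or $\|\omega\|>5$ have $\Lambda$-measure at most $4e^{-b}\le e^{-b/2}$. Homogeneity, Lemma~\ref{lem:gauss} and $B\le\lambda/\sqrt b$ give
\[
\|g_k\|_8\le H_1\big[C(\lambda+B\sqrt k)(1+\sqrt{k/b})\big]^k
\le H_1\Big[(C\lambda)^k+(C\lambda\sqrt{k/b})^k+(CBk/\sqrt b)^k\Big].
\]
Divide by $k!$ and sum, using $k^k\le e^kk!$ and $\sum_kx^k/\sqrt{k!}\le\sqrt2e^{x^2}$. The three series are at most $e^{C\lambda}$, $\sqrt2e^{C\lambda^2/b}$ and $1$, the last because $b\ge C_1B^2$. This proves \eqref{eq:F8}.

\emph{Low dimension: $b\ge5d$.} By Lemma~\ref{lem:sph}, the bound on $g_k$ in \eqref{eq:off} holds on the whole sphere, with a larger $C$. Fix $r>0$ and take $D=\lceil C(\lambda r+B^2r^2)\rceil$. For every $\theta$,
\[
|F(r\theta)-F_D(r\theta)|\le H_1\sum_{k>D}\big[Cr(\lambda/k+B/\sqrt k)\big]^k\le H_1 .
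\]
So $|F_D(r\theta)|\le2H_1$ outside $E$. Lemma~\ref{lem:sph}, applied to the real and imaginary parts of $F_D(r\,\cdot)$, gives
\[
|F(r\theta)|\le CH_1e^{ur+vdr^2}\quad\text{for all }\theta,\qquad u=Cd\lambda/b,\quad v=CB^2/b .
\]
For large $C_1$ we have $16v\le1/4$. H\"older's inequality and \eqref{eq:rad} give $\|F\|_8\le CH_1e^{u+8u^2/d+2vd}$. This implies \eqref{eq:F8}, because $d\le b$ and $B^2\le\lambda^2/b$.

In both regimes, $\|f\|_4\le\|e^{\|\omega\|^2/32}\|_8\|F\|_8\le H\exp(C(\lambda+\lambda^2/b))$. For large $C_2$ this contradicts the definition of $H$, which proves \eqref{eq:claim}.

Thus the directions that satisfy both \eqref{eq:line} and $M(\theta)>H$ have measure at least $e^{-b}$. For each of them, \eqref{eq:line} with $k=1$ gives $|\partial_tF(t\theta)|\le C\lambda^4M(\theta)$. Hence $|f(t\theta)|\ge|F(t\theta)|\ge H/2$ on a subinterval of $[-T,T]$ of length $c\lambda^{-4}$. The Cauchy density is at least $c\lambda^{-4}$ there, and the lemma follows.
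\end{proof}

\begin{lemma}\label{lem:trunc}
With $W,q$ as in Lemma~\ref{lem:small}, the inequality
\begin{equation}\label{eq:trunc}
\E_{\omega\sim\Lambda_\star}\min\big\{S^2|f(\omega)|^2/\gamma^2,\ A^2\big\}\ge7/16
\end{equation}
holds (a) for $S=1$ and $A^2=8W^4/q^2$, and (b) for $S\ge W/\sqrt q$ and $A^2=1/q$.
\end{lemma}

\begin{proof}
For (b), use $\|f\|_4\ge\gamma$. The minimum equals $1/q$ on a set of $\Gamma$-measure at least $q$, so the expectation is at least $1/2$.

For (a), suppose first that $\|f\|_4\ge W\gamma/\sqrt q$. Then the minimum is at least $1/q$ on a set of $\Gamma$-measure at least $q$, and we conclude in the same way. Otherwise we use the Gaussian half of $\Lambda_\star$. Since $\min\{x,A^2\}\ge x-x^2/A^2$, the expectation under $\Lambda$ is at least $1-W^4/(q^2A^2)=7/8$.
\end{proof}

\subsection{Lower RIP}

\begin{lemma}\label{lem:lrip}
Let $S,A\ge1$. The operator $\A$ is $(S,\eta)$-stable with probability at least $1-\rho/2$ in each of the following situations.
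\begin{itemize}
\item[(I)] In the setting of Theorem~\ref{thm:gen}, \eqref{eq:trunc} holds for all pairs in $\Sigma$ with $\gamma\ge\eta/2$, and $m\ge CA^2\log(2N(\eta/(24S))/\rho)$.
\item[(II)] In the setting of Theorem~\ref{thm:gmm}, with $\eta=0$, \eqref{eq:trunc} holds for all distinct pairs in $\Sigma$, and $m\ge CA^2\log(2A)(\np\log Z+\log(2/\rho))$, where $Z=10^4A^2BKd\log(eS)$.
\end{itemize}
\end{lemma}

\begin{proof}
As in \cite{BDPPG,KBGP}, it suffices to prove the LRIP
\begin{equation}\label{eq:lrip}
\gamma_\Lambda(P,Q)\le2S\|\A P-\A Q\|_2+\eta\qquad(P,Q\in\Sigma).
\end{equation}
Indeed, for any $P\in\Sigma$, the definition of $\Delta$ gives
\[
\|\A P-\A\Delta(z)\|_2\le2\|z-\A P\|_2\le2\|z-\A P^*\|_2+2\|P^*-P\|_{TV}.
\]
Stability then follows from \eqref{eq:lrip} and $\gamma_\Lambda(P^*,P)\le\|P^*-P\|_{TV}$.

In situation (I), take an $\eta/(24S)$-net of $\Sigma$ in total variation. Apply the multiplicative Chernoff bound to the variable in \eqref{eq:trunc}, and a union bound. With probability at least $1-\rho/2$, all net points $P',Q'$ with $\gamma_\Lambda(P',Q')\ge\eta/2$ satisfy $S^2\|\A P'-\A Q'\|_2^2\ge0.41\,\gamma_\Lambda(P',Q')^2$. If $\gamma=\gamma_\Lambda(P,Q)>\eta$, the nearest net points have $\gamma_\Lambda(P',Q')\ge\frac{11}{12}\gamma$. Therefore
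\[
S\|\A P-\A Q\|_2\ge0.64\cdot\tfrac{11}{12}\gamma-\tfrac1{12}\gamma\ge\gamma/2 .
\]
Situation (II) is treated in Appendix~\ref{app:unif}.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorems \ref{thm:gen} and \ref{thm:gmm}]
Let $L=\log(4/\eta)$ or $L=K$, and take $b=B\sqrt L+C_1B^2$. Then $\lambda^2/b\le b$ and $\lambda\le b$. Lemma~\ref{lem:trunc}(a) gives \eqref{eq:trunc} with $S=1$ and $A\le e^{Cb}$. Lemma~\ref{lem:lrip} now proves Theorem~\ref{thm:gmm}, and Theorem~\ref{thm:gen} when $B^2\le L$.

If $B^2>L$ in Theorem~\ref{thm:gen}, note that $|f|\le2\le e^L\gamma$ whenever $\gamma\ge\eta/2$. So \eqref{eq:trunc} holds with $S=1$ and $A=e^L\le e^{B\sqrt L}$, and Lemma~\ref{lem:lrip} applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
The range of $b$ implies $L\ge C_1^2B^2$, $b\le L$ and $\lambda\le\sqrt2B\sqrt L\le 2L$. It also gives $b\le B\sqrt L\le B^2L/b$. Hence $W/\sqrt q\le\exp(CB^2L/b)$ and $1/q\le e^bL^C$. Apply Lemmas~\ref{lem:trunc}(b) and~\ref{lem:lrip}.
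\end{proof}

\section{Application to GMMs}

\subsection{Tails of signed Gaussian mixtures}

The next bound is relative to the function itself, however much its terms cancel. Compare \cite[Section 8]{Line}.

\begin{lemma}\label{lem:tail}
Let $p$ be a real linear combination of $J$ Gaussian densities on $\R$, with means in $[-a,a]$ and variances in $(0,v]$. For $|x|\ge a$,
\[
|p(x)|\le C^Je^{-(|x|-a)^2/(4v)}\|p\|_\infty .
\]
\end{lemma}

\begin{proof}
By symmetry we consider $x=a+\sqrt{2vy}$ with $y>0$. Expanding the squares gives $p(x)=e^{-y}G(y)$, where
\[
G(y)=\sum_{j=1}^Jc_je^{-\alpha_jy-\beta_j\sqrt y},\qquad\alpha_j,\beta_j\ge0 .
\]
We claim that for every $h>0$ and every integer $k\ge1$,
\begin{equation}\label{eq:extra}
|G(kh)|\le\sum_{i=0}^{2J}\binom ki2^i\ \max_{0\le j\le2J}|G(jh)| .
\end{equation}
The lemma follows by taking $k=\lceil y\rceil$ and $h=y/k\le1$. Indeed, the sum is at most $4^{2J}(3/2)^k\le4^{2J}e^{(y+1)/2}$, and the maximum is at most $e^{2J}\|p\|_\infty$.

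To prove \eqref{eq:extra}, let $\phi(z)=(1-\sqrt{1-z})/(1+\sqrt{1-z})$. It satisfies $\phi=z(1+\phi)^2/4$, and its Taylor coefficients are nonnegative with sum $1$. For $z=e^{-\delta^2y}$ and $\delta\to0$,
\[
z^{\lfloor\alpha/\delta^2\rfloor}\phi(z)^{1+\lfloor\beta/(2\delta)\rfloor}\longrightarrow e^{-\alpha y-\beta\sqrt y}\qquad(y\ge0).
\]
It is thus enough to treat $G(y)=\Phi(e^{-\delta^2y})$, where $\Phi=\sum_jc_jz^{k_j}\phi^{l_j}=\sum_{t\ge0}w_tz^t$ with integers $k_j\ge0$ and $l_j\ge1$.

We show that $(w_t)$ has at most $2J$ sign changes. By induction on $t$, there are finite sequences $(u_{t,l})_{l\ge1}$ such that
\[
\sum_{j:\,k_j\le t}c_jz^{k_j}\phi^{l_j}=\sum_{i\le t}w_iz^i+z^t\sum_{l\ge1}u_{t,l}\phi^l .
\]
To pass from $t$ to $t+1$, substitute $\phi^l=z(\phi^{l-1}+2\phi^l+\phi^{l+1})/4$, move the coefficient of $\phi^0$ to $w_{t+1}$, and add the terms with $k_j=t+1$. The $w_i$ so obtained are the Taylor coefficients of $\Phi$, since $\phi(0)=0$.

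Now follow the sequence $(w_0,\dots,w_t,u_{t,1},u_{t,2},\dots)$. Up to a positive factor, the substitution convolves the block $u$ twice with $(1,1)$. Each convolution inserts sums of neighbors and deletes entries, so it creates no sign change. Each of the $J$ terms alters one entry when it is added, which creates at most two sign changes. This gives the bound $2J$.

Consequently $G(jh)=\int\xi^jd\mu(\xi)$, where $\mu=\sum_tw_t\delta_{\xi_t}$, $\xi_t=e^{-\delta^2ht}$, is a finite signed measure on $[0,1]$ with at most $2J$ sign changes. Apply \eqref{eq:newton} to $\varphi(\xi)=\xi^k$. Its divided differences of order $i$ are at most $\binom ki$, and the absolute values of the coefficients of $\pi_i$ sum to at most $2^i$. This gives \eqref{eq:extra}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:line} in case (II)}\label{app:line}

By \eqref{eq:sphere}, all $2K$ projected means lie in $[-3\lambda,3\lambda]$ outside a set of directions of measure at most $4Ke^{-9(K+b)/2}\le e^{-b}$. If $b\ge d$, they do so for every direction. Fix such a direction $\theta$.

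Let $p_0$, $p_1$ and $p=p_\theta$ be the projection of $P-Q$ convolved with centered Gaussians of variances $1/64$, $1/32$ and $1/16$. Lemma~\ref{lem:tail} with $J=2K$ and $v=2B^2$ shows that $|p(x)|\le e^{-x^2/(32B^2)}\|p\|_\infty$ for $|x|\ge C\lambda$. Hence
\begin{equation}\label{eq:mom}
\int|x|^k|p|\le C\lambda[C(\lambda+B\sqrt k)]^k\|p\|_\infty .
\end{equation}
Both statements also hold for $p_1$. It remains to prove $\|p\|_\infty\le2TM(\theta)$.

By (F4), $p_0$ changes sign at points $x_1,\dots,x_s$ with $s\le4K$, so that $B\sqrt s\le2\lambda$. For $Y\sim\N(0,3/64)$ we have $\int x^kp_0=\int\E(x+\ii Y)^k\,p(x)\,dx$. By \eqref{eq:mom}, the moments of $p_0$ of order at most $s$ are bounded by $(C\lambda)^{s+1}\|p\|_\infty$. Therefore, for $i\le s$,
\[
\Big|\int\pi_ip_0\Big|\le(C\lambda)^{s+1}\|p\|_\infty\prod_{j\le i}(1+|x_j|).
\]
The maximum of $|p_1|$ is attained at some $x_0$ with $|x_0|\le C\lambda$. We have $p_1(x_0)=\int\varphi p_0$, where $\varphi$ is the density of $\N(x_0,1/64)$. On the lines $\operatorname{Im}z=\pm1$ we have $|z-x|\ge1$ for real $x$, and $1+|x_j|\le(2+|z|)|z-x_j|$. Cauchy's formula for divided differences gives
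\[
|\varphi[x_1,\dots,x_i,x]|\le\frac1{2\pi}\int_{\operatorname{Im}z=\pm1}\frac{|\varphi(z)|\,|dz|}{|z-x|\prod_{j\le i}|z-x_j|}\le\frac{C(C\lambda)^i}{\prod_{j\le i}(1+|x_j|)} .
\]
By \eqref{eq:newton} and $s\le4\lambda^2$, we get $\|p_1\|_\infty\le e^{C\lambda^3}\|p\|_\infty$. The case $k=0$ of \eqref{eq:mom} for $p_1$ then gives
\[
|F(t\theta)|\le e^{-t^2/64}\int|p_1|\le e^{C\lambda^3-t^2/64}\|p\|_\infty .
\]
For $T=C_0\lambda^2$ with $C_0$ large, Fourier inversion yields $\|p\|_\infty\le TM(\theta)+\frac12\|p\|_\infty$. \qed

\subsection{Proof of Lemma \ref{lem:lrip} in situation (II)}\label{app:unif}

We first show that, for $D=\lceil Z^C\rceil$ and all distinct $P,Q\in\G_K(B)$,
\begin{equation}\label{eq:taylor}
\big|f(\omega)-e^{\|\omega\|^2/32}F_D(\omega)\big|\le e^{-Z}\gamma\le\frac{\gamma}{100S}\qquad(\|\omega\|\le Z).
\end{equation}
Apply Lemma~\ref{lem:line} with $b=d$, so that $\lambda,T\le Z^C$. Put $M^*=\max_{\|\omega\|\le T}|F(\omega)|$. Then
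\begin{equation}\label{eq:crude}
\sup_{\Sph}|g_k|\le(Z^C\sqrt k)^kM^*\qquad(k\ge1).
\end{equation}
Homogeneity and Bernstein's inequality on great circles give $\|\nabla g_k(\omega)\|\le2k\|\omega\|^{k-1}\sup_{\Sph}|g_k|$. Summing the series, $\|\nabla F\|\le e^{Z^C}M^*$ on the ball of radius $T+1$. So $|f|\ge|F|\ge M^*/2$ on a ball of radius $e^{-Z^C}$ inside it. This small ball has $\Lambda$-measure at least $e^{-Z^C}$, with a larger $C$. Hence $M^*\le e^{Z^C}\gamma$. Summing the terms $k>D$ with \eqref{eq:crude} proves \eqref{eq:taylor}.

Now put
\[
\tilde f(\omega)=\frac S\gamma e^{\|\omega\|^2/32}F_D(\omega)\mathbf 1_{\|\omega\|\le Z},\qquad
h=\min\{S|f|/\gamma,A\},\qquad\tilde h=\min\{|\tilde f|,A\}.
\]
By \eqref{eq:taylor}, $\tilde h\le h+0.01$ everywhere. Also $\Lambda_\star(\|\omega\|>Z)\le1/Z\le10^{-4}A^{-2}$, so $\|h-\tilde h\|_{L^2(\Lambda_\star)}\le0.02$. By \eqref{eq:trunc}, $\E\tilde h^2\ge(\sqrt7/4-0.02)^2\ge0.41$.

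Absorb $S/\gamma$ into the weights of $P$ and $Q$. For fixed $\omega$, $|\tilde f(\omega)|^2$ is then a polynomial of degree at most $2D+2$ in $2\np$ real parameters. Truncation does not increase pseudo-dimension. By (F5), the functions $\tilde h^2/A^2$ therefore form a class of pseudo-dimension at most $C\np\log Z$. By (F6), with probability at least $1-\rho/2$, every $\tilde h^2$ has empirical mean at least $0.36$. On this event, $S\|\A P-\A Q\|_2\ge(0.6-0.01)\gamma$ for all pairs, which gives \eqref{eq:lrip}. \qed

\section{Proof of the lower bounds}

\subsection{From close sketches to arbitrary decoders}

\begin{lemma}\label{lem:two}
Consider an $(S,\eta)$-instance optimal scheme of size $m$ on $\Sigma$. Let $P,Q\in\Sigma$ and $\tau>0$. Suppose that $\max_j|\psi_P(\omega_j)-\psi_Q(\omega_j)|\le\tau$ with probability at least $0.9$. Then $\gamma_\Lambda(P,Q)\le CSm^3\tau+2\eta$.
\end{lemma}

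\begin{proof}
We hide the difference of the sketches in a small contamination, drawn independently of the frequencies. Put $J=10^4m^2$ and $\epsilon=600mJ\tau$. We may assume $\epsilon<1$, since otherwise the bound is trivial.

Let $\Omega=\{0,\pm\omega_1,\dots,\pm\omega_m\}$, without repetitions. For $y_1,\dots,y_J\in\R^d$, define a matrix indexed by $\Omega$ by $G_{\omega\omega'}=J^{-1}\sum_ie^{-\ii(\omega-\omega')^Ty_i}$. If the $y_i$ are independent with law $\N(0,R^2I)$, dominated convergence gives
\[
\limsup_{R\to\infty}\E\|G-I\|_F^2\le9m^2/J .
\]
We can therefore fix the $y_i$ so that $\|G-I\|\le1/2$ with probability at least $0.99$ over the frequencies.

Assume this event and the event in the statement. Let $z$ be the restriction of $\psi_P-\psi_Q$ to $\Omega$, let $a=G^{-1}z$, and put $x_i=\operatorname{Re}\sum_\omega a_\omega e^{\ii\omega^Ty_i}$. Then $|x_i|\le\|a\|_1\le6m\tau$. Since $z_{-\omega}=\overline{z_\omega}$,
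\[
J^{-1}\sum_ix_ie^{-\ii\omega^Ty_i}=z_\omega\qquad(\omega\in\Omega).
\]
In particular $\sum_ix_i=0$. For $w\in[0,1]^J$, put
\[
P_w=(1-\epsilon)P+\frac\epsilon J\sum_i\big(w_i\delta_{y_i}+(1-w_i)\delta_0\big),
\]
and define $Q_w$ likewise. Let $w'=w+(1-\epsilon)x/\epsilon$. Then $\|w'-w\|_1\le0.01$, and $\A P_w=\A Q_{w'}$ whenever $w'$ lies in the cube.

Draw $w$ uniformly. Given the frequencies, $w'$ leaves the cube with probability at most $0.01$, and its law has density at most $1$. So the decoder fails on $P_w$ with probability at most $1/4$, and on $Q_{w'}$, with $w'$ in the cube, with probability at most $1/4$. The exceptional events have total probability at most $0.62$. Hence some single output is within $2S\epsilon+\eta$ of both $P_w$ and $Q_{w'}$. It follows that $\gamma_\Lambda(P,Q)\le4\epsilon+4S\epsilon+2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

We construct a difference of two mixtures whose Fourier transform is small at all frequencies nearly orthogonal to a given direction, whatever their norm. Put
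\[
\kappa=\frac{\sqrt K}2,\qquad\beta=\frac{\kappa B^2}{12800\,b},\qquad h=\frac1K\min\Big\{1,\frac{\sqrt b}\beta\Big\}.
\]
The hypotheses allow us to assume $B\le\beta\le\kappa/200$ and $d\ge640b$.

\paragraph{The direction.} We have $2me^{-2b}\le2e^{-3}<0.1$. By \eqref{eq:sphere} and Fubini's theorem, there is a fixed unit vector $\theta$ such that, with probability at least $0.9$, all frequencies satisfy $|\theta^T\omega_j|\le2\sqrt{b/d}\,\|\omega_j\|$. Define
\[
\mu=\frac{\beta B\sqrt d}{4\sqrt b}\,\theta,\qquad u=\frac{B^2\|\omega\|^2}4,\qquad v=\mu^T\omega,\qquad w=u+\ii v .
\]
On that event, all frequencies satisfy $|v|\le\beta\sqrt u$.

\paragraph{The mixtures.} Let
\[
\zeta=\frac{1-e^{-hw}}h,\qquad\Pi(\zeta)=\sum_{j=1}^K\frac{(-\kappa^2\zeta)^j}{(2j)!},\qquad\Psi(\omega)=e^{-u}\,\Pi(\zeta).
\]
Then $\Psi$ is a real combination of the functions $e^{-u-jhw}$, $0\le j\le K$. These are the characteristic functions of $\N(jh\mu,(1+jh)B^2I/2)$, which are admissible components of $\G^\circ_K(B)$. The coefficients sum to $\Psi(0)=0$, so at most $K$ of them have a given sign. Thus $\Psi=a(\psi_P-\psi_Q)$ with $P,Q\in\G_K^\circ(B)$ and $a>0$. If $b^3\ge B^4K$, then $\beta\le\sqrt b$ and $h=1/K$, so that
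\begin{equation}\label{eq:a}
a\le\sum_j\frac{(2\kappa^2/h)^j}{(2j)!}\le e^K .
\end{equation}

\paragraph{Comparison with a cosine.} Since $\operatorname{Re}w\ge0$, we have $\operatorname{Re}\zeta\ge0$, $|\zeta|\le|w|$, and
\[
|\zeta-w|\le\min\{h|w|^2/2,\ 2|w|\}\le\sqrt h\,|w|^{3/2}.
\]
The principal square roots satisfy $|\sqrt\zeta+\sqrt w|\ge|w|^{1/2}$. Hence $\kappa|\sqrt\zeta-\sqrt w|\le|w|/2$. Moreover $(2j)!\ge j!\,K^j$ for $j>K$, which gives
\[
|\Pi(\zeta)-\cos(\kappa\sqrt\zeta)|\le1+\sum_{j>K}\frac{(|w|/4)^j}{j!}\le e^{|w|/4}.
\]
Put $y=|\operatorname{Im}\sqrt w|$. From $\sinh|\operatorname{Im}z|\le|\cos z|\le e^{|\operatorname{Im}z|}$ we obtain
\begin{equation}\label{eq:cos}
\tfrac12e^{\kappa y-|w|/2}-2e^{|w|/4}\le|\Pi(\zeta)|\le2e^{\kappa y+|w|/2}.
\end{equation}

\paragraph{The sketch is small.} If $|v|\le\beta\sqrt u$, then $y\le\beta/2$ and $|w|\le2u+\beta^2/4$. By \eqref{eq:cos},
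\[
|\Psi(\omega)|\le2e^{\kappa\beta/2+\beta^2/8}\le e^{3\kappa\beta/4}.
\]

\paragraph{The MMD is large.} Write $\omega\sim\Lambda$ as $(g\theta+g')/\sqrt d$, where $g\sim\N(0,1)$ and $g'$ is an independent standard Gaussian vector in $\theta^\perp$. Put $g_0=80\beta\sqrt b/B\ge80$. The event $\{g_0\le g\le2g_0,\ \|g'\|^2\le2d\}$ has probability at least $e^{-g_0^2}=e^{-\kappa\beta/2}$. On this event,
\[
20\beta^2\le v\le40\beta^2,\qquad u\le B^2g_0^2/d+B^2/2\le20\beta^2 .
\]
Therefore $|w|\le60\beta^2$ and $y^2=(|w|-u)/2\ge10(\sqrt2-1)\beta^2\ge4\beta^2$. By \eqref{eq:cos},
\[
|\Psi|\ge\tfrac12e^{2\kappa\beta-50\beta^2}-2\ge e^{3\kappa\beta/2}
\]
on this event. Hence $\|\Psi\|_2\ge e^{5\kappa\beta/4}$.

\paragraph{Conclusion.} Lemma~\ref{lem:two} applies with $\tau=e^{-\kappa\beta/2}\gamma_\Lambda(P,Q)$. We have $\eta\le\gamma_\Lambda(P,Q)/4$, trivially if $\eta=0$ and by \eqref{eq:a} otherwise. Thus $S\ge c\,e^{\kappa\beta/2-3b}$, where $\kappa\beta=B^2K/(51200\,b)$. When $b/(B\sqrt K)$ is below a small absolute constant, this gives $S\ge e^{\kappa\beta/4}$. \qed

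\subsection{Proofs of Corollary \ref{cor:sharp} and Proposition \ref{prop:plain}}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
Put $K'=\lfloor\ell/2\rfloor$ and $b=cB\sqrt{K'}$. A scheme that is instance optimal on $\G_K^\circ(B)$ is also instance optimal on $\G^\circ_{K'}(B)$. Since $\ell\ge CB^2$, we have $b\ge3B^2$, $b^3\ge B^4K'$ and $\eta\le4e^{-\ell}\le e^{-K'}/4$. If $m\le e^b$, Theorem~\ref{thm:lower} gives $S>5$. This proves the lower bound.

For the upper bound take $\rho=1/2$. If $\ell=K$, use Theorem~\ref{thm:gmm}. Otherwise use Theorem~\ref{thm:gen} and the covering bound of \cite[Corollary 2]{KBGP}, which for this model gives $\log N(\epsilon)\le CKd\log(CBd/\epsilon)$ for $\epsilon\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:plain}]
Fix any unit vector $\theta$, and keep the notation $u,g,g'$ above. By the binomial theorem,
\[
\Psi(\omega)=e^{-u}\Big(\frac{1-e^{-\ii g/K}}2\Big)^K
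\]
equals $\frac12(\psi_P-\psi_Q)$ for some $P,Q\in\G_K^\circ(B)$. Its modulus is $e^{-u}|\sin(g/(2K))|^K$.

The event $\{\sqrt K\le g\le2\sqrt K,\ \|g'\|^2\le2d\}$ has probability at least $e^{-CK}$, and $u\le2K$ on it. Hence $\|\Psi\|_2\ge(c_0/K)^{K/2}$ for an absolute constant $c_0>0$. In particular $\eta\le\gamma_\Lambda(P,Q)/4$ for large $K$.

If $m\le e^{cK}$ and $cK\ge3$, then with probability at least $0.9$ all frequencies have $|g|\le2\sqrt{cK}$. They then satisfy $|\Psi(\omega_j)|\le(c/K)^{K/2}$. Lemma~\ref{lem:two} gives $S\ge C^{-1}e^{-3cK}(c_0/c)^{K/2}$, which exceeds $e^K$ if $c$ is small enough.
\end{proof}

\end{document}
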